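# On the Inevitability of Universal Lottery Tickets

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subnetworks obtained by pruning on one task often perform well on others. Existing theory constructs such universal lottery tickets for function families that are known in advance. We prove that fitting a single random task can already force a ticket to be universal for the unknown family the task came from. Suppose the ticket minimizes a squared loss with a sublinear penalty, such as weight decay with one hidden layer or the path norm at any depth. Then a linear readout of its gradient features predicts a fresh Gaussian task as well as the dense network trained on that task, up to half the penalty. This bound involves no dimension or network size, and it is an identity for Lasso pruning. We also treat arbitrary ReLU tickets, however they were found. The number of directions of the family that an accurate ticket can miss is at most its combinatorial complexity divided by $\log(1/\epsilon)$, where $\epsilon$ is its error on the source task. For the mask alone, we obtain this law with the optimal constant.

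## 1 Introduction

Large neural networks contain small subnetworks that can be trained to comparable accuracy (Frankle & Carbin, 2019). Finding these lottery tickets is expensive, so their value depends on how often they can be reused. Morcos et al. (2019) observed that a ticket found on one dataset also wins on others, especially when the source dataset is rich. Chen et al. (2020) made a similar observation for language models.

Burkholz et al. (2022) gave this phenomenon a theoretical footing. They call a ticket strongly universal for a function family if linear regression on its outputs approximates every member of the family. They prove that random networks contain such tickets by building polynomial and Fourier bases explicitly. As they point out, these need not be the tickets that pruning returns, and they ask whether those tickets can be compressed into a basis too.

The difficulty is that a pruning algorithm never sees the family. It sees one function, and nothing rewards it for serving any other. We show that it serves the others nevertheless. A network that follows its target closely must be able to move with it in the directions in which the target is random. These directions are then spanned by the derivatives of the network with respect to the parameters that survived pruning.

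**Contributions.**

- We prove a transfer inequality for regularized tickets (Thm. 1). It needs one source task and holds for every centered Gaussian task distribution, every noise level and every network size. For Lasso pruning of a random network it is an equality, so universal tickets with untrained hidden parameters can be found by a convex program (Cor. 2).
- We prove that all sufficiently accurate ReLU tickets are universal outside a subspace of bounded dimension, with no assumption on the algorithm (Thm. 3). The same theorem shows that a sparse network which reproduces the outputs of a slightly perturbed dense network also inherits most of its gradient features.
- For the mask alone and any architecture, we bound the transfer loss by $H/(D\log(1/\epsilon))+o(1)$ as $\epsilon\to0$. Here $e^H$ is the number of masks and $D$ is the dimension of the family (Thm. 5).
- We show that this constant is optimal, and that the dependence of Thm. 3 on size and on depth is necessary (Thms. 6 and 7).

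**Related work.** Existence proofs for strong tickets choose a mask for a given target (Malach et al., 2020; Pensia et al., 2020; Kumar & Natale, 2026) or a given family (Burkholz et al., 2022). Redman et al. (2022) study transfer through an analogy with the renormalization group. Kumar et al. (2024) use the information that a mask carries about the data to prove barriers to pruning at initialization. To our knowledge, no earlier result guarantees the universality of all tickets that fit one task.

General guarantees for representation learning require many or diverse source tasks (Baxter, 2000; Tripuraneni et al., 2020; Du et al., 2021). Transfer from one task is known in specific models, such as polynomials of a few directions of a Gaussian input (Damian et al., 2022). Gradient features have been used for transfer by Mu et al. (2020) and to analyze fine-tuning by Malladi et al. (2023).

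Our proofs draw on three sources. Stein's identity, applied to the noise, gives the degrees of freedom of convex estimators (Stein, 1981; Tibshirani & Taylor, 2012; Vaiter et al., 2017). We apply it to the task as well. Sard's theorem shows that smooth networks which interpolate generic labels have surjective Jacobians (Cooper, 2021). We need an approximate version in the spirit of Yomdin (1983) and Lerario et al. (2024), for tasks confined to a low-dimensional family and with explicit dependence on every dimension. Finally, Thm. 5 builds on the transport estimates of Otto & Villani (2000).

### 1.1 Notation

Let $S\subset\mathbb R^d$ consist of at most $N$ inputs, and let $\mu$ be a probability measure with support $S$. The set $S$ may be a sample or an entire finite-precision domain. Tasks are elements of $\mathcal H=L^2(\mu)$, with norm $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm of parameter vectors.

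Networks are layered, use $\phi(t)=\max(t,0)$ in their hidden layers, and have one linear output. The depth $L$ is the number of affine layers. A *mask* selects weights and biases of a fully connected mother network. A *ticket* is a mask together with values $\theta\in\mathbb R^s$ for its trainable parameters, and $f_\theta$ is the function it computes. All selected parameters are trainable unless we state that the hidden layers are frozen.

## 2 Tickets found on one task

### 2.1 How much can a single task reveal?

**A ticket with two neurons.** The linear task $g_w(x)=\langle w,x\rangle$ is solved by $\phi(\langle w,x\rangle)-\phi(-\langle w,x\rangle)$. In high dimension, these two neurons are of little use for another linear task. Thus the last hidden layer of a ticket need not be universal.

The derivatives with respect to the first-layer weights behave differently. They are $x\,\mathbf 1\{\langle w,x\rangle>0\}$ and $x\,\mathbf 1\{\langle w,x\rangle<0\}$. For almost every $w$, they span all linear functions on $S$. Our theorems show that this is a general phenomenon.

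**A mask that memorizes.** If there are enough masks, one of them may fit the source task by coincidence. The task is then stored in the choice of the mask, and retraining the weights achieves little. A theorem must exclude this, either through the way the ticket is selected or by requiring an accuracy that coincidence cannot reach. We follow both routes.

### 2.2 Universality of gradient features

**Definition 1 (Gradient features).** The gradient features of a ticket are the $s$ components of $\nabla_\theta f_\theta$, computed by backpropagation with $\phi'(0)=0$. We write $J_\theta v=\langle v,\nabla_\theta f_\theta\rangle\in\mathcal H$ and denote the range of $J_\theta$ by $T_\theta$. The ticket is *universal up to error $\eta$* for a set of tasks if each of them has distance at most $\eta$ from $T_\theta$.

This is the strong universality of Burkholz et al. (2022) for the feature map $\nabla_\theta f_\theta$, measured in $L^2(\mu)$. For uniform $\mu$, passing to their supremum norm costs a factor of at most $\sqrt N$. A new task is learned by linear regression with one coefficient per parameter of the ticket. If the hidden layers are frozen, the features are the remaining neurons of the last hidden layer, as in their setting.

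## 3 Universality of winning tickets

### 3.1 Universality of regularized tickets

A common way to obtain a ticket is to train with a penalty and delete the parameters that vanish.

**Definition 2 (Sublinear penalty).** Consider a countable class of architectures with a penalty $\Omega(\theta)\ge0$. We call $\Omega$ *sublinear* if the following hold.

1. For networks $\theta_1,\theta_2$ in the class and $a_1,a_2\ge0$, some network in the class computes $a_1f_{\theta_1}+a_2f_{\theta_2}$ with penalty at most $a_1\Omega(\theta_1)+a_2\Omega(\theta_2)$.
2. For all labels $y\in\mathcal H$, the objective $\|f_\theta-y\|^2+\Omega(\theta)$ attains its minimum over the class.

An *optimal ticket* for $y$ is a minimizer whose zero parameters have been pruned.

For $\lambda>0$, the following standard penalties are sublinear (Neyshabur et al., 2015; Bach, 2017; see Appendix A.1).

- **Lasso pruning.** The hidden layers of any mother network are frozen, and the output parameters $c$ are penalized by $\lambda\|c\|_1$.
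- **Weight decay.** The network has one hidden layer of unrestricted width and no output bias, and $\Omega(\theta)=\lambda|\theta|^2$.
- **Path norm.** The network has any fixed depth and unrestricted widths. The penalty is $\lambda$ times the sum, over all paths from an input or a bias to the output, of the absolute product of the parameters on the path.

All optimal tickets for $y$ compute the same function $F(y)$ and have the same penalty. We transfer to new labels $y'$ by

$$Ay'=\lim_{h\to0}\frac{F(y+hy')-F(y)}{h}. \tag{1}$$

This rule is infinitesimal fine-tuning, and it requires no knowledge of the task distribution.

**Theorem 1 (Transfer from one task).** *Let $\Omega$ be sublinear. Let the task $g$ and the noise $\xi$ be independent centered Gaussian vectors in $\mathcal H$ with arbitrary, possibly singular, covariances. Put $y=g+\xi$, and let $(g',y')$ be an independent copy of $(g,y)$.*

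*Almost surely, (1) defines a linear map on the support of $y'$ whose range lies in $T_\theta$ for every optimal ticket $\theta$ for $y$. Moreover,*

$$\mathbb E\|Ay'-g'\|^2\ \le\ \mathcal R:=\mathbb E\|f_\theta-g\|^2+\tfrac12\,\mathbb E\,\Omega(\theta). \tag{2}$$

*If $\xi=0$ and $g$ has covariance $\Sigma$, then with probability at least $1-\delta$ over the source task,*

$$\mathbb E\big[\|Ag'-g'\|^2\,\big|\,g\big]\le\|f_\theta-g\|^2+\tfrac12\Omega(\theta)+\sqrt{2\|\Sigma\|_{\rm op}\mathcal R/\delta}. \tag{3}$$

*Proof idea.* The map $F$ is firmly nonexpansive, so it has no jumps. Stein's identity converts the correlation between $F(y)$ and $g$ into a statement about the derivative $A$. A Sard-type lemma places the range of $A$ inside $T_\theta$. The full proof is in Appendix B.1.

Since $(g,y)$ and $(g',y')$ have the same law, the first term of $\mathcal R$ is also the risk of the dense network trained from scratch on the new task. Reusing the old ticket therefore costs at most half the expected penalty.

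To compare with explicit basis constructions, let $g=D^{-1/2}\sum_{i=1}^Dw_ib_i$ with standard Gaussian $w$, and let $\xi=0$. Suppose that each $\pm b_i$ is within $\eta$ of a network with penalty at most $\lambda\beta$, for one of the three penalties above. Comparing the minimizer with the corresponding combination of these networks gives $\mathcal R\le\eta^2+\lambda\beta\sqrt D$. Hence

$$\frac1D\sum_{i=1}^D\mathbb E\,\mathrm{dist}(b_i,T_\theta)^2\le\eta^2+\lambda\beta\sqrt D.$$

For small $\lambda$ and $\eta$, the features approximate the entire basis, although the ticket has seen only one combination of its elements.

**Corollary 2 (Exact transfer law for Lasso pruning).** *For Lasso pruning, $Ay'$ is almost surely the least squares fit of $y'$ on the remaining features, and (2) is an equality. In particular, if $\mu$ is uniform on $N$ inputs and the labels carry independent noise of variance $\tau^2$, then*

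$$\mathbb E\,\mathrm{dist}(g',T_\theta)^2+\frac{\tau^2}{N}\,\mathbb E\dim T_\theta=\mathbb E\|f_\theta-g\|^2+\frac\lambda2\,\mathbb E\|c\|_1 .$$

Here the hidden parameters keep their initial values, and a new task changes only the last layer. The identity controls both the approximation error and the number of independent features. It also shows that (2) cannot be improved.

### 3.2 Universality of arbitrary tickets

Methods such as iterative magnitude pruning do not minimize a sublinear penalty. We now drop every assumption on the algorithm, and we also allow nonlinear families.

**Definition 3 (Generic task).** A *task family* $(g_w)_{w\in\mathbb R^D}$ is of one of two types.

- An *affine family* is $g_w=g_0+\sum_iw_ib_i$ for arbitrary functions $g_0,b_1,\dots,b_D$. We put $G_wu=\sum_iu_ib_i$.
- A *teacher family* is given by a fully connected ReLU network of depth at most $L$ with parameter vector $w$. We put $G_wu=\langle u,\nabla_wg_w\rangle$.

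The task is *$\sigma$-generic* if the coordinates of $w$ are independent and have densities bounded by $1/(2\sigma)$.

For example, any fixed $w$ becomes $\sigma$-generic after adding Gaussian noise of standard deviation $\sigma$ to each coordinate. Set $M=\max\{2,N,d,D,s,L\}$.

**Theorem 3 (Accurate tickets are universal).** *Let $g_w$ be $\sigma$-generic. Fix $\epsilon>0$, $\lambda\ge0$, $\delta\in(0,1)$ and $1\le k\le D$, and put*

$$K=\delta^{-1/k}M^{10L(1+s/k)}.$$

*With probability at least $1-\delta$, the following holds simultaneously for all tickets with at most $s$ parameters in mother networks of depth $L$ and any width. If*

$$\|f_\theta-g_w\|^2+\lambda|\theta|^2<\epsilon^2,$$

*then there is a subspace $U\subset\mathbb R^D$ of codimension less than $k$ such that for every $u\in U$ some $v$ satisfies*

$$\|J_\theta v-G_wu\|^2+\lambda|v|^2\le(K\epsilon/\sigma)^2|u|^2. \tag{4}$$

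*Proof idea.* Suppose that many tasks admit an accurate ticket which misses $k$ directions. As the task moves in these directions, the residual must move too. The residuals therefore sweep out a large $k$-dimensional volume inside a ball of radius $\epsilon$. We select the tickets on an algebraic manifold of controlled degree, for which Bézout's theorem bounds this volume. See Appendices A.4 and B.2.

We record four consequences.

- If the depth is constant, $s=O(D)$ and $k$ is a fixed fraction of $D$, then $K$ is polynomial in $M$, even for $\delta=e^{-k}$. Inverse polynomial accuracy on one task gives universality on all but that fraction of the directions.
- If $\epsilon\le M^{-40L}$, the ticket attains error $\sqrt\epsilon\,|u|/\sigma$ on a subspace of codimension at most
$$\frac{40\,sL\log M+4\log(1/\delta)}{\log(1/\epsilon)}.$$
- Take $k=1$ and $\lambda=0$, and let first $\epsilon$ and then $\delta$ tend to zero. Almost surely, every exact fit, of any size, satisfies $\mathrm{range}(G_w)\subset T_\theta$.
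- The teacher may be a trained dense network with slightly perturbed weights. Every sparse network that matches its outputs accurately then reproduces its linearized fine-tuning in all but fewer than $k$ directions.

For $\lambda>0$, (4) also bounds the regression coefficients. The conclusion extends beyond the training inputs as well.

**Corollary 4 (Unseen inputs).** *Let $\mu$ be the empirical measure of $N$ independent inputs from a distribution $\nu$, drawn independently of $w$. With probability at least $1-2\delta$, the conclusion of Thm. 3 holds and all pairs $(u,v)$ in (4) satisfy*

$$|(J_\theta v)(x)-(G_wu)(x)|\le\sqrt N\,K\epsilon|u|/\sigma$$

*outside a set of inputs, depending on the ticket and the pair, of $\nu$-measure $O\big(((sL+D)\log M+\log(1/\delta))/N\big)$.*

### 3.3 Universality of masks

In the experiments of Morcos et al. (2019), the mask is transferred and the weights are retrained. If we ask only what the mask can represent, the depth, the activation function and the number of inputs disappear from the bound.

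In this subsection $\mathcal H$ may be any Hilbert space. Let $b_1,\dots,b_D$ be orthonormal and let $g_w=D^{-1/2}\sum_iw_ib_i$. For standard Gaussian $w$, we have $\mathbb E\|g_w\|^2=1$. Let $\mathcal F_B\subset\mathcal H$ be the set of functions that a mask $B$ can represent. The proof uses no property of these sets.

**Theorem 5 (Transfer of masks).** *Fix a collection of at most $e^H$ masks, and let $w,w'$ be independent standard Gaussian vectors. With probability at least $1-\delta$ over $w$, every mask with $\mathrm{dist}(g_w,\mathcal F_B)<\epsilon$ has the following property. For every $K>1$ there are $\kappa\in[1,K]$, $\rho\in[0,1]$ and $f^\circ\in\mathcal F_B$ such that*

$$\Big(\mathbb E_{w'}\inf_{f\in\mathcal F_B}\|\kappa(f-\rho f^\circ)-g_{w'}\|^2\Big)^{1/2}\le2K\epsilon+\sqrt{\frac{H+\log(1/\delta)}{D\log K}}. \tag{5}$$

*Proof idea.* The tasks solved by a winning mask form a set of Gaussian measure at least $\delta e^{-H}$. This entropy deficit is shared among about $\log K$ length scales. At one of them, the set extends in almost all directions, and we magnify that scale. See Appendix B.3.

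The mask is thus retrained with a fixed output scale and a frozen copy as an offset. Choose $K=1/(\epsilon\log(1/\epsilon))$. If $\epsilon\to0$ with $\delta$ fixed and $H/(D\log(1/\epsilon))\to\alpha$, the mean squared transfer error is at most $\alpha+o(1)$. Describing the source task to accuracy $\epsilon$ takes about $D\log(1/\epsilon)$ nats. So the loss is at most the fraction of this description that the mask can store.

## 4 Examples at the limits of universality

Unlike Thm. 1, the results for arbitrary tickets need an accurate fit. Two examples show that this is unavoidable. In both, $\mu$ is uniform, $D=N$, and $g_w$ assigns the label $w_i$ to the $i$-th input.

**Theorem 6 (Memorization by the mask).** *Fix $1\le s<N$ and let $k=N-s$. Let the $N$ inputs in $\mathbb R^d$ and the labels be independent standard Gaussians. Let the mother network be one linear layer without bias, and put $\epsilon=d^{-s/k}\log d$. With probability tending to one as $d\to\infty$, some ticket with $s$ weights has error less than $\epsilon$.*

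All functions and gradient features of this mask lie in one subspace of dimension $s$. It misses $k$ directions, and its mean squared transfer error is $k/D$. With $H=\log\binom ds$, we have $H/(D\log(1/\epsilon))\to k/D$. Thus the constant in Thm. 5 is optimal. The example also forces $K\ge M^{s/k-o(1)}$ in Thm. 3.

**Theorem 7 (Memorization by depth).** *Let $m$ be sufficiently large, $1\le\ell\le m^{1/4}$ and $L=6\ell+3$. There are $N=4m$ inputs and a mask of depth $L$ with at most $N/2$ parameters that fits every labeling in $[0,1]^N$ with error at most $N^{-L/27}$.*

The gradient features of these tickets miss at least $N/2$ directions. Taking uniformly distributed labels shows that the exponent of $M$ in Thm. 3 must grow linearly with $L$, even for $k=s=N/2$.

## 5 Discussion

Universality can arise without a designed basis and without a diverse collection of source tasks. Under a sublinear penalty, one Gaussian task gives a ticket whose transfer risk is bounded by the source risk plus half the penalty. For arbitrary pruning methods, the source fit must be accurate enough that the task cannot be stored in the mask or in the activation patterns. In Thm. 5, a richer source family improves the bound for a fixed collection of masks. This agrees with the observation that tickets from richer datasets transfer better.

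Our results also have limits. Thm. 1 concerns global minimizers, and weight decay in networks with several hidden layers is not sublinear in general. The exponent in Thm. 3 is far too large to predict numerical results. For teacher families, that theorem covers the linearization at the source task and says nothing about distant teachers. Finally, we transfer by linear regression or, in Thm. 5, by the best choice of weights. We do not prove that gradient descent finds these weights after rewinding to the original initialization. That question remains open, as does the case of classification losses.

## A Results used in the universality theorems

### A.1 Sublinear penalties

For Lasso pruning, Def. 2 follows from the triangle inequality and coercivity. For the other two penalties, place the two networks side by side. For weight decay, multiply all parameters of network $i$ by $\sqrt{a_i}$. For the path norm, multiply its output layer by $a_i$. This proves the first condition.

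For the second, let $\mathcal C\subset\mathcal H$ consist of the functions realized with penalty at most $\lambda$.

- For weight decay, balancing the incoming and outgoing weights of each neuron shows that $\mathcal C$ is the convex hull of the functions $\pm\frac12\phi(\langle a,\cdot\rangle+b)$ with $|a|^2+b^2\le1$.
- For the path norm at depth one, $\mathcal C$ is the convex hull of $\pm1,\pm x_1,\dots,\pm x_d$. At depth $l+1$, it is the convex hull of $\pm1$ and all $\pm\phi(h)$ with $h$ in the set for depth $l$.

As $\mathcal H$ has finite dimension, $\mathcal C$ is compact. The training problem is equivalent to minimizing $\|th-y\|^2+\lambda t$ over $h\in\mathcal C$ and $t\ge0$, and this minimum is attained.

### A.2 Activation patterns

The activation pattern of $\theta$ records which hidden pre-activations are positive on which inputs. Given a pattern $\pi$, replace each ReLU by multiplication with the recorded value $0$ or $1$. This defines a polynomial map $\Phi_\pi:\mathbb R^s\to\mathcal H$ of degree at most $L$ on the whole parameter space. If $\theta$ has pattern $\pi$, then

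$$f_\theta=\Phi_\pi(\theta),\qquad J_\theta=\mathrm d\Phi_\pi(\theta). \tag{6}$$

This also holds where a pre-activation vanishes. The following count is standard (Bartlett et al., 2019).

**Lemma 8.** *Let $M\ge\max\{2,N,d,s,L\}$. Suppose a network has depth at most $L$ and at most $M$ neurons per hidden layer. If $n$ of its parameters vary and the others are fixed, at most $M^{8(L-1)n}$ patterns occur. Furthermore, up to relabeling hidden neurons and deleting unused ones, there are at most $M^{5s}$ masks of depth $L$ with at most $s$ parameters, and each has at most $s$ neurons per hidden layer.*

*Proof.* Any $m\ge1$ polynomials of degree at most $L$ in $n$ variables take at most $(8eLm)^n$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; Goldberg & Jerrum, 1995). Given the pattern of the earlier layers, the pre-activations of the next layer are at most $M^2$ such polynomials. Each hidden layer therefore contributes a factor of at most $(8eM^3)^n\le M^{8n}$.

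A mask with $s$ parameters touches at most $s$ neurons in each hidden layer. After relabeling, it lies in a mother network of width $s$, which has at most $2M^3$ parameters. This leaves at most $(2M^3+1)^s\le M^{5s}$ masks. ∎

### A.3 Tangent spaces of exact fits

**Lemma 9.** *Let $V$ be a Euclidean space, $F:V\to\mathcal H$ Lipschitz and $\Phi:\mathbb R^s\to\mathcal H$ polynomial. For almost every $y\in V$, the map $F$ is differentiable at $y$, and every $\theta$ with $\Phi(\theta)=F(y)$ satisfies $\mathrm{range}\,\mathrm dF(y)\subset\mathrm{range}\,\mathrm d\Phi(\theta)$.*

*Proof.* Every semialgebraic set is a finite union of connected semialgebraic analytic manifolds (Bochnak et al., 1998, Sec. 2.9). On such a manifold, the points where the restriction of $\Phi$ has less than its maximal rank form a semialgebraic set of smaller dimension. By induction on the dimension, $\mathbb R^s$ is a finite union of manifolds on each of which the restriction of $\Phi$ has constant rank.

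By the constant rank theorem, $\mathbb R^s$ is then a countable union of manifolds $X_j$ that $\Phi$ maps submersively onto embedded submanifolds $Y_j\subset\mathcal H$. For $\theta\in X_j$, the tangent space of $Y_j$ at $\Phi(\theta)$ lies in the range of $\mathrm d\Phi(\theta)$.

By the theorems of Rademacher and Lebesgue, almost every $y$ is a point of differentiability of $F$ and a density point of each set $F^{-1}(Y_j)$ that contains it. Take such a $y$, and let $\Phi(\theta)=F(y)$ with $\theta\in X_j$. Every unit vector in $V$ is a limit of directions from $y$ to nearby points of $F^{-1}(Y_j)$. Hence $\mathrm dF(y)$ maps it into the tangent space of $Y_j$ at $F(y)$. ∎

### A.4 Tangent spaces of approximate fits

**Lemma 10.** *Let $R:\mathbb R^s\times\mathbb R^k\to\mathbb R^n$ be polynomial of degree at most $L$. Assume that $\partial_\theta R$ is injective everywhere, and that $|R(\theta,w)|<\epsilon$ implies $|\theta|\le\Lambda$ for some finite $\Lambda$. Define the positive semidefinite matrix $Q(\theta,w)$ by*

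$$u^\top Qu=\min_v|\partial_\theta R\,v+\partial_wR\,u|^2 .$$

*For $\tau>0$, let $Z$ be the set of $w$ for which some $\theta$ satisfies $|R|<\epsilon$ and $\det Q>\tau^2$. Then*

$$\mathrm{vol}(Z)\le\binom nk\big(2L(s+k+1)\big)^s\,\frac{(2L\epsilon)^k}{\tau}.$$

*Proof.* **Selection of parameters.** The matrix $Q$ is the Schur complement of $\partial_\theta R^\top\partial_\theta R$ in $\mathrm dR^\top\mathrm dR$. The two conditions in the definition of $Z$ therefore say that the polynomials

$$\psi_1=\epsilon^2-|R|^2,\qquad\psi_2=\det(\mathrm dR^\top\mathrm dR)-\tau^2\det(\partial_\theta R^\top\partial_\theta R)$$

are positive. Let $O=\{\psi_1>0,\ \psi_2>0\}$ and $\psi=\psi_1\psi_2$. Then $\deg\psi\le2L(s+k+1)$.

For $\eta>0$, let $Z_\eta$ contain those $w$ for which $\psi(\theta,w)>\eta$ at some $(\theta,w)\in O$. These open sets increase to $Z$ as $\eta\downarrow0$, so it suffices to bound their volume.

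By Sard's theorem, $\nabla_\theta\psi:\mathbb R^{s+k}\to\mathbb R^s$ has a regular value $a$ with $2\Lambda|a|<\eta$. Then

$$\Gamma=\{(\theta,w)\in O:\nabla_\theta\psi=a\}$$

is empty or a smooth $k$-dimensional manifold.

Fix $w\in Z_\eta$. The fiber of $O$ over $w$ is open and bounded, and $\psi$ vanishes on its boundary. The function $\psi-\langle a,\theta\rangle$ is at most $\Lambda|a|$ on this boundary and exceeds $\eta-\Lambda|a|>\Lambda|a|$ somewhere inside. It therefore has an interior maximum, which is a point of $\Gamma$. Thus $Z_\eta\subset p(\Gamma)$, where $p(\theta,w)=w$.

**Comparison of volumes.** At a point of $\Gamma$, choose an orthonormal basis $(v_i,u_i)_{i\le k}$ of the tangent space, and let $W$ be the matrix with columns $u_i$. The absolute Jacobian of $p|_\Gamma$ is $|\det W|$. By the definition of $Q$, the Gram matrix of the vectors $\mathrm dR(v_i,u_i)$ dominates $W^\top QW$. Its determinant is therefore at least $\tau^2(\det W)^2$.

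For a set $E$ of $k$ coordinates of $\mathbb R^n$, let $R_E$ denote these components of $R$. By the Cauchy–Binet formula, the Gram determinant equals $\sum_E\mathrm{Jac}(R_E|_\Gamma)^2$. Consequently,

$$\tau\,\mathrm{Jac}(p|_\Gamma)\le\sum_E\mathrm{Jac}(R_E|_\Gamma).$$

Integrating over $\Gamma$ and applying the area formula on both sides gives

$$\tau\,\mathrm{vol}(Z_\eta)\le\sum_E\int_{(-\epsilon,\epsilon)^k}\#\{z\in\Gamma:R_E(z)=r,\ \mathrm{Jac}(R_E|_\Gamma)(z)\ne0\}\,dr .$$

Each point counted is a nondegenerate solution of the $s+k$ polynomial equations $\nabla_\theta\psi=a$ and $R_E=r$. By Bézout's theorem, the number of such solutions is at most the product of the degrees, hence at most $(2L(s+k+1))^sL^k$. There are $\binom nk$ sets $E$, and the cube has volume $(2\epsilon)^k$. ∎

## B Universality of winning tickets

### B.1 Regularized tickets

*Proof of Theorem 1.* **Optimality conditions.** Let $\theta$ be a minimizer for $y$, and let $\tilde\theta$ be any network in the class. Compare $f_\theta$ with $(1-t)f_\theta+tf_{\tilde\theta}$ and let $t\downarrow0$. Sublinearity gives

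$$2\langle y-f_\theta,\ f_{\tilde\theta}-f_\theta\rangle\le\Omega(\tilde\theta)-\Omega(\theta).$$

If $\tilde\theta$ is a minimizer for $\tilde y$, we add the same inequality with the roles exchanged and obtain

$$\|f_\theta-f_{\tilde\theta}\|^2\le\langle y-\tilde y,\ f_\theta-f_{\tilde\theta}\rangle. \tag{7}$$

So $F(y)=f_\theta$ is well defined and $1$-Lipschitz. By sublinearity, the function $a\mapsto\|af_\theta-y\|^2+a\Omega(\theta)$ on $[0,\infty)$ is minimal at $a=1$. Hence

$$\langle y,F(y)\rangle=\|F(y)\|^2+\tfrac12\Omega(\theta). \tag{8}$$

In particular, $\Omega(\theta)$ depends only on $y$.

**Range of the derivative.** Let $V$ be the support of $y$. It is a linear subspace that contains $g$ and $\xi$ almost surely, and $y$ has a density on it. Apply Lemma 9 to $F|_V$ and to the countably many maps $\Phi_\pi$ given by all architectures, masks and patterns. By (6), almost surely $A=\mathrm d(F|_V)(y)$ exists and has its range in $T_\theta$ for every optimal ticket. Differentiating (7) gives, for $u\in V$,

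$$\|Au\|^2\le\langle u,Au\rangle,\qquad\text{equivalently}\qquad\|u-Au\|^2\le\langle u,u-Au\rangle. \tag{9}$$

**Expected risk.** For a standard Gaussian vector $z$ and a Lipschitz vector field $h$, Stein's identity states that $\mathbb E\langle z,h(z)\rangle=\mathbb E\,\mathrm{div}\,h(z)$. Let $\Sigma$ be the covariance of $g$ and write $g=\Sigma^{1/2}z$. Apply the identity conditionally on $\xi$ to $h(z)=\Sigma^{1/2}F(\Sigma^{1/2}z+\xi)$, and argue in the same way for the noise. With $\xi'=y'-g'$, this gives

$$\mathbb E\langle g,F(y)\rangle=\mathbb E\langle g',Ag'\rangle,\qquad\mathbb E\langle\xi,F(y)\rangle=\mathbb E\langle\xi',A\xi'\rangle .$$

The vectors $g'$ and $\xi'$ are centered and independent of each other and of $A$. Using (9), these identities, $\xi=y-g$ and (8) in turn,

$$\begin{aligned}
\mathbb E\|Ay'-g'\|^2&=\mathbb E\|g'-Ag'\|^2+\mathbb E\|A\xi'\|^2\\
&\le\mathbb E\big[\|g\|^2-\langle g,F(y)\rangle+\langle\xi,F(y)\rangle\big]\\
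&=\mathbb E\big[\|g\|^2-2\langle g,F(y)\rangle+\langle y,F(y)\rangle\big]\\
&=\mathbb E\|F(y)-g\|^2+\tfrac12\mathbb E\,\Omega(\theta).
\end{aligned}$$

This proves (2).

**Deviation bound.** Let $\xi=0$ and now put $h(z)=\Sigma^{1/2}(g-F(g))$. By (8) and (9),

$$\langle z,h\rangle=\|F(g)-g\|^2+\tfrac12\Omega(\theta),\qquad\mathrm{div}\,h\ge\|(I-A)\Sigma^{1/2}\|_{\rm F}^2=\mathbb E\big[\|Ag'-g'\|^2\mid g\big].$$

For Lipschitz $h$, the second-order Stein identity (Bellec & Zhang, 2021) states that

$$\mathbb E(\langle z,h\rangle-\mathrm{div}\,h)^2=\mathbb E\|h\|^2+\mathbb E\,\mathrm{tr}\big((\mathrm dh)^2\big).$$

We have $\|h\|^2\le\|\Sigma\|_{\rm op}\|g-F(g)\|^2$ and $\mathrm{tr}((\mathrm dh)^2)\le\|\Sigma\|_{\rm op}\|(I-A)\Sigma^{1/2}\|_{\rm F}^2$. Each has expectation at most $\|\Sigma\|_{\rm op}\mathcal R$, the second by (2). Chebyshev's inequality gives (3). ∎

*Proof of Corollary 2.* Let $h_j$ be the frozen features. The optimality conditions give $|\langle h_j,y-F(y)\rangle|\le\lambda/2$ for all $y$, with equality if $c_j\ne0$. For a remaining feature, the function $y\mapsto\langle h_j,y-F(y)\rangle$ thus has an extremum at the source labels. Its derivative vanishes, so $u-Au\perp T_\theta$ for all $u\in V$. Since $Au\in T_\theta$ by Thm. 1, $Au$ is the orthogonal projection of $u$ onto $T_\theta$.

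Both inequalities in (9) are then equalities, and so is (2). In the stated noise model, $\xi'$ has covariance $(\tau^2/N)I$ on $\mathcal H$. Hence $\mathbb E\|A\xi'\|^2=(\tau^2/N)\,\mathbb E\dim T_\theta$. ∎

### B.2 Arbitrary tickets

*Proof of Theorem 3.* Assume first that $\lambda>0$. For a ticket and a task, define the positive semidefinite $D\times D$ matrix $Q$ by

$$u^\top Qu=\min_v\big(\|J_\theta v-G_wu\|^2+\lambda|v|^2\big).$$

Let $q_1\ge\dots\ge q_D$ be its eigenvalues. If $q_k\le(K\epsilon/\sigma)^2$, we can take $U$ to be the span of the eigenvectors for $q_k,\dots,q_D$. Call $w$ *bad* if some ticket satisfies the accuracy assumption and has $q_k>(K\epsilon/\sigma)^2$.

**Reduction to $k$ coordinates.** The principal $k\times k$ minors of $Q$ sum to the $k$-th elementary symmetric function of its eigenvalues, which is at least $q_k^k$. For bad $w$, some index set $I$ of size $k$ therefore satisfies

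$$\det Q_{II}>\tau^2,\qquad\tau:=(K\epsilon/\sigma)^k\binom Dk^{-1/2}.$$

These events are semialgebraic in $w$, hence measurable. Fix $I$ and condition on the coordinates of $w$ outside $I$. The density of $w_I$ is at most $(2\sigma)^{-k}$.

**Reduction to polynomials.** By Lemma 8, there are at most $M^{5s+8(L-1)s}$ choices of a mask and a pattern of the ticket. Each gives a polynomial map $\Phi$. As $w_I$ varies, a teacher has at most $M^{8(L-1)k}$ patterns, each of which gives a polynomial map $\Psi(w_I)$. An affine family gives a single such map. For each pair, identify $\mathcal H$ with a Euclidean space and put

$$R(\theta,w_I)=\big(\Phi(\theta)-\Psi(w_I),\ \sqrt\lambda\,\theta\big).$$

This map satisfies the assumptions of Lemma 10 with $n\le N+s$. By (6), for the actual patterns of the ticket and the teacher, we have $|R|<\epsilon$, and the matrix in that lemma is $Q_{II}$.

**Union bound.** Summing the bound of Lemma 10 over $I$, $\Phi$ and $\Psi$ yields

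$$\mathbb P(w\text{ is bad})\le M^{5s+8(L-1)(s+k)}\binom Dk^{3/2}\binom{N+s}k\big(2L(s+k+1)\big)^sL^kK^{-k}.$$

We have $\binom Dk\le M^k$, $\binom{N+s}k\le M^{2k}$ and $2L(s+k+1)\le M^5$. The right-hand side is therefore at most $M^{10L(s+k)}K^{-k}=\delta$.

**The case $\lambda=0$.** The matrix $Q$ increases with $\lambda$, and the accuracy assumption is a strict inequality. A vector $w$ that is bad for $\lambda=0$ is thus bad for $\lambda=1/j$ for all large $j$. Fatou's lemma completes the proof. ∎

*Proof of Corollary 4.* Condition on $w$ and consider the sets

$$\{x:|(J_\theta v)(x)-(G_wu)(x)|>t\},$$

indexed by the mask and by $\theta,v,u,t$. Fix $2N$ inputs. By Lemma 8 with $2M$ in place of $M$, there are $M^{O(sL)}$ choices of a mask and a pattern. For each choice, membership of the inputs is determined by the signs of $4N$ polynomials of degree at most $L$ in at most $2s+D+1$ variables. The class thus has at most $\Pi=M^{O(sL+D)}$ traces on any $2N$ points.

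By the $\epsilon$-net theorem (Blumer et al., 1989), with probability at least $1-\delta$ every set of the class that contains no sample point has measure $O(\log(\Pi/\delta)/N)$. Each sample point has $\mu$-mass at least $1/N$. So for a pair satisfying (4), the set with $t=\sqrt NK\epsilon|u|/\sigma$ contains no sample point. A union bound with Thm. 3 finishes the proof. ∎

### B.3 Masks

*Proof of Theorem 5.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$, and put $H'=H+\log(1/\delta)$. For a mask $B$, the function $\varphi_B(w)=\mathrm{dist}(g_w,\mathcal F_B)$ is $D^{-1/2}$-Lipschitz. Let $E_B=\{\varphi_B<\epsilon\}$. The sets $E_B$ of measure less than $e^{-H'}$ have total measure at most $\delta$. It therefore suffices to prove (5) for every mask with $\gamma(E_B)\ge e^{-H'}$.

**Transport at all scales.** Let $X$ have the law $\gamma$ conditioned on $E_B$, independently of $w'$. Put

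$$X_t=e^{-t}X+\sqrt{1-e^{-2t}}\,w'.$$

Let $p_t$ be the density of $X_t$ with respect to $\gamma$, and let $\mathcal I(t)=\int|\nabla p_t|^2/p_t\,d\gamma$. We use two facts about this Ornstein–Uhlenbeck flow (Otto & Villani, 2000):

$$\int_0^\infty\mathcal I(t)\,dt=\int p_0\log p_0\,d\gamma,\qquad W_2(X,X_t)\le\omega(t):=\int_0^t\sqrt{\mathcal I(r)}\,dr .$$

Here $W_2$ is the quadratic Wasserstein distance between the two laws. The first integral equals $\log(1/\gamma(E_B))\le H'$. The second fact and Hardy's inequality give, respectively,

$$\big(\mathbb E\varphi_B(X_t)^2\big)^{1/2}\le\epsilon+\frac{\omega(t)}{\sqrt D},\qquad\int_0^\infty\frac{\omega(t)^2}{t^2}\,dt\le4H'. \tag{10}$$

**Choice of a scale.** Let $t_0=1/(2(K^2-1))$. Since $1-e^{-2t}\ge2t/(1+2t)$, we have $1-e^{-2t}\ge K^{-2}$ for $t\ge t_0$, and

$$\int_{t_0}^\infty\frac{1-e^{-2t}}{t^2}\,dt\ge2\log\frac{1+2t_0}{2t_0}=4\log K.$$

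By (10), some $t\ge t_0$ satisfies $\omega(t)^2\le(1-e^{-2t})H'/\log K$. Put $\rho=e^{-t}$ and $\kappa=(1-e^{-2t})^{-1/2}\in[1,K]$.

**Magnification.** Choose $x\in E_B$ with $\mathbb E[\varphi_B(X_t)^2\mid X=x]\le\mathbb E\varphi_B(X_t)^2$. Choose $f^\circ\in\mathcal F_B$ with $\|f^\circ-g_x\|<\epsilon$. Given $X=x$, linearity yields $g_{w'}=\kappa(g_{X_t}-\rho g_x)$. Hence

$$\inf_{f\in\mathcal F_B}\|\kappa(f-\rho f^\circ)-g_{w'}\|\le\kappa\big(\varphi_B(X_t)+\epsilon\big).$$

By (10), the root mean square of the right-hand side is at most $2\kappa\epsilon+\kappa\omega(t)/\sqrt D$. This proves (5). ∎

## C Tickets that are not universal

### C.1 Memorization by the mask

*Proof of Theorem 6.* Regard the $j$-th input coordinate as a vector $a_j\in\mathbb R^N$. These vectors are independent standard Gaussians. Split vectors in $\mathbb R^N$ as $a=(a^{(1)},a^{(2)})\in\mathbb R^s\times\mathbb R^k$, and condition on labels $w$ with $w^{(1)}\ne0$.

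For a set $I$ of $s$ input coordinates, let $c$ be the almost surely unique solution of $\sum_{j\in I}c_ja_j^{(1)}=w^{(1)}$. Let $E_I$ be the event that

$$1\le|c_j|\le2\ \text{ for all }j\in I,\qquad\Big|\sum_{j\in I}c_ja_j^{(2)}-w^{(2)}\Big|<\epsilon .$$

On $E_I$, the ticket with weights $c$ has error less than $\epsilon$.

The first condition holds on a nonempty open set of matrices, so it has a positive probability that does not depend on $d$. Given $c$, the sum in the second condition has law $\mathcal N(0,|c|^2I_k)$. Thus $\mathbb P(E_I)\ge C_1\epsilon^k$ for large $d$, where $C_1>0$ depends only on $w$ and $N$.

If $I'\ne I$, choose $j\in I'\setminus I$ and condition on everything except $a_j^{(2)}$. On $E_{I'}$ its coefficient has absolute value at least one, so $\mathbb P(E_{I'}\mid E_I)\le C_2\epsilon^k$, where $C_2$ depends only on $k$. Disjoint sets give independent events, and at most a fraction $s^2/d$ of all pairs of sets intersect. The number $Y$ of events that occur therefore satisfies

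$$\frac{\mathrm{Var}\,Y}{(\mathbb EY)^2}\le\frac1{C_1\binom ds\epsilon^k}+\frac{C_2s^2}{C_1d}\longrightarrow0 .$$

Hence $\mathbb P(Y=0\mid w)\to0$. Dominated convergence removes the conditioning. ∎

### C.2 Memorization by depth

*Proof of Theorem 7.* We store four labels in each weight, as in bit extraction constructions (Bartlett et al., 2019), and decode them with zigzag maps (Telgarsky, 2016).

Take the inputs $(e_i,e_j)\in\mathbb R^m\times\mathbb R^4$ with labels $y_{ij}\in[0,1]$. Let $q=\lceil\sqrt m\rceil$ and

$$\zeta(a)=q\phi(a)+2q\sum_{i=1}^{q-1}(-1)^i\phi(a-i/q).$$

This function maps each interval $[i/q,(i+1)/q]$ onto $[0,1]$, and it needs two layers and at most $3q$ parameters. Its $\ell$-fold iterate $\zeta^\ell$ maps each of $q^\ell$ consecutive intervals of length $q^{-\ell}$ onto $[0,1]$.

Set $a_{i4}=y_{i4}$. For $j=3,2,1$, choose $a_{ij}\in[0,1]$ within $q^{-\ell}$ of $y_{ij}$ such that $\zeta^\ell(a_{ij})=a_{i,j+1}$. The network computes

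$$z_1=\phi\Big(\sum_{i\le m}a_{i1}x_i\Big),\qquad z_{j+1}=\zeta^\ell(z_j),\qquad f(x)=\sum_{j=1}^4\phi(z_j+x_{m+j}-1).$$

The at most eight nonnegative values that are needed later are carried forward by one neuron each. On the input $(e_i,e_j)$, the output is $a_{ij}$.

The depth is $6\ell+3=L$. The number of parameters is at most $m+9q\ell+16L$, which is at most $2m=N/2$ for large $m$. Finally, $q\ge N^{1/3}$ for $m\ge16$, and $\ell\ge L/9$. So the error is at most $q^{-\ell}\le N^{-L/27}$. ∎
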